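\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\capa}{cap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\hat{\mathcal{F}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\begin{frontmatter}

\title{Eigenvalue Bounds Beyond the Hermitian Range for Half-Plane Potentials\\ and the Capacity of a Non-Hermitian Workspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the non-Hermitian potential well model of conscious access, stimulus representations are bound states of a Schr\"odinger operator with a non-real coupling constant. We show that such operators obey eigenvalue bounds that are false for real potentials. Let $V$ be a bounded potential on $\R^N$ with values in a half-plane $\Re(e^{-i\beta}v)\ge0$, where $|\beta|<\pi/2$. We prove that the eigenvalues of $-\Delta+V$ outside any fixed sector around the positive axis satisfy $\sum|\lambda_j|^{p-N/2}\le C\int|V|^p$ for every $p\ge1$, and that this range of $p$ is optimal. For these potentials and eigenvalues, the Cwikel--Lieb--Rozenblum inequality therefore holds in the plane, and Lieb--Thirring inequalities hold with negative exponents when $N\ge3$. For bounded potentials with $\Im V\ge0$ and $N\le3$, we obtain a version of the endpoint bound with explicit angular weights and the optimal constant. Its Hermitian limit is a sharp Lieb--Thirring-type inequality with an arbitrary positive weight, valid for real, bounded, compactly supported potentials. For the model over a two-dimensional state space at fixed attention, it follows that the number of non-decaying bound states is at most a constant times the $L^1$ norm of the landscape, whatever its shape.
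\end{abstract}

\begin{keyword}
Non-Hermitian Schr\"odinger operator \sep Bound states \sep Cwikel--Lieb--Rozenblum inequality \sep Lieb--Thirring inequality \sep Global neuronal workspace
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The Global Neuronal Workspace (GNW) theory describes conscious access as an abrupt event that requires both a strong stimulus and attention \cite{Dehaene2006}. Lubashevskiy and Lubashevsky \cite{LL} recently expressed this idea in spectral terms. In their model, a stimulus creates a landscape over a perceptual state space $\R^N$, and access occurs when a non-Hermitian Schr\"odinger operator built from the landscape acquires a stable bound state. For a one-dimensional P\"oschl--Teller well, they found thresholds in depth and attention. They also observed that the state appears with a finite width, whereas a Hermitian bound state is infinitely wide at its threshold. Their analysis rests on an explicit eigenfunction and on simulations, and it raises three questions about general landscapes:
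\begin{itemize}[topsep=0.1\baselineskip,itemsep=0.1\baselineskip,label=--]
\item \textit{Threshold.} Is there a stimulus strength below which no well of any shape supports a representation?
\item \textit{Capacity.} How many representations can a landscape of given total strength support?
\item \textit{Stepwise emergence.} Are arbitrarily wide representations always excluded?
\end{itemize}

The natural tools for such questions are the Lieb--Thirring inequalities
\begin{equation}\label{eq:LT}
\sum_j|\lambda_j|^{\gamma}\le C\int_{\R^N}|V|^{\gamma+N/2}\,dx
\end{equation}
for the eigenvalues of $-\Delta+V$. For real $V$, they hold precisely when $\gamma\ge1/2$ for $N=1$, $\gamma>0$ for $N=2$, and $\gamma\ge0$ for $N\ge3$; see \cite{FLW} for a review. We call this the \emph{Hermitian range}. The case $\gamma=0$ is the Cwikel--Lieb--Rozenblum (CLR) bound on the number of eigenvalues. It fails in the plane, where every well binds \cite{Simon}, and its known substitutes involve logarithmic weights or stronger norms \cite{Shargorodsky,KVW}. Negative exponents fail because an eigenvalue can be arbitrarily close to zero. Our questions point to these missing cases: a planar CLR bound gives a threshold and a capacity, and a negative exponent excludes wide states.

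For complex $V$, Frank, Laptev, Lieb, and Seiringer \cite{FLLS} proved \eqref{eq:LT} for $\gamma\ge1$, with the sum restricted to eigenvalues outside a sector around the positive axis. This restriction cannot be dropped, even for purely imaginary potentials \cite{BPS}. B\"ogli and Petpradittha \cite{BP} explain why the method stops at $\gamma=1$ and disprove a natural abstract route to a complex CLR bound. Other results include sums weighted by the distance to the positive axis \cite{LS,DHK,Hansmann} and counting bounds for exponentially decaying potentials \cite{FLS}. At weak coupling, a fixed planar potential with a non-real integral is known to lose its small eigenvalue \cite{Gadylshin}; see also \cite{BHSW}. To our knowledge, no bound of the form \eqref{eq:LT} below the Hermitian range has been available.

We prove here that, if the values of a bounded potential lie in a closed convex cone not containing $-1$, then \eqref{eq:LT} holds outside any sector for all $\gamma\ge1-N/2$, and that this endpoint is optimal. The main point is the part below the Hermitian range, namely $\gamma=0$ for $N=2$ and $1-N/2\le\gamma<0$ for $N\ge3$. The class includes all bounded potentials with $\Re V\ge0$, as well as the potentials generated by GNW landscapes with both minima and maxima. For $\Im V\ge0$ and $N\le3$, we prove an endpoint bound with angular weights and the optimal constant, and we deduce from it a sharp inequality for real potentials. Together, the results answer the three questions for bounded, compactly supported wells over a two-dimensional state space.

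Several ingredients come from earlier work. Comparing resolvents in a triangular basis is Hansmann's method \cite{Hansmann}, and integration over the resolvent parameter appears in \cite{DHK}. The auxiliary function of Sec.~\ref{sec:scale} is, up to an affine change, the landscape function of Filoche and Mayboroda \cite{FM}, and we use it as correctors are used in homogenization \cite{CM}. The monotonicity formula of Sec.~\ref{sec:mono} is related to the monotonicity lemma of Hundertmark, Lieb, and Thomas \cite{HLT}. Its closest precedent is due to Frank and Ivanisvili \cite[proof of Prop.~3.2]{FI}, who derive from Bessel's equation a convexity property of the trace of the positive part of a planar point-interaction matrix.

\section{Model Description}\label{sec:model}

\subsection{General structure}

We use the dimensionless equation of \cite{LL}, with an arbitrary landscape $-U$ in place of the P\"oschl--Teller well:
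\begin{equation}\label{eq:flow}
\frac{\partial\Psi}{\partial t}=\F\Psi-\langle\Psi,\F\Psi\rangle\Psi,
\qquad
\F=(A+ic)\Delta+(A-ic)U(x),
\qquad \|\Psi\|=1 .
\end{equation}
Here $0<A\le1$ is the attention degree, $c>0$ is a constant, and $U$ is real, bounded, and integrable. Wells correspond to $U\ge0$. Unmarked norms and inner products are those of $L^2(\R^N)$, and inner products are linear in the second argument. Initial data are taken in the Sobolev space $H^2(\R^N)$, the domain of $\F$.

With the angle $\varphi=\arctan(A/c)\in(0,\pi/2)$, we have
\begin{equation}\label{eq:reduction}
\F=-(A+ic)H,\qquad H=-\Delta+V,\qquad V=e^{2i\varphi}U .
\end{equation}
An eigenvalue $\lambda$ of $H$ gives the eigenvalue $E=-(A+ic)\lambda$ of $\F$, and
\begin{equation}\label{eq:ReE}
\Re E=|A+ic|\,\Im\big(e^{-i\varphi}\lambda\big).
\end{equation}
We call an eigenvalue, and its eigenfunctions, \emph{sustained} if $\Re E\ge0$.

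\subsection{Bound states of a complex-valued potential}

Let $V$ be any bounded complex function that belongs to $L^p(\R^N)$ for some finite $p$. It is a relatively compact perturbation of $-\Delta$. Hence the spectrum of $H=-\Delta+V$ outside $[0,\infty)$ consists of isolated eigenvalues $\lambda_j$ of finite algebraic multiplicity. We repeat them according to this multiplicity and take $\arg\lambda_j\in(-\pi,\pi]$. The constants in the next three theorems do not depend on $\sup|V|$.

\begin{theorem}\label{th:range}
Let $N\ge1$, $1\le p<\infty$, $|\beta|<\pi/2$, and $0<\delta<\pi$. There is a constant $C=C(N,p,\beta,\delta)$ such that every bounded $V\in L^p(\R^N)$ with
\begin{equation}\label{eq:half}
\Re\big(e^{-i\beta}V\big)\ge0
\end{equation}
satisfies
\begin{equation}\label{eq:main}
\sum_{|\arg\lambda_j|\ge\delta}|\lambda_j|^{p-N/2}\le C\int_{\R^N}|V|^p\,dx .
\end{equation}
If $0<p<1$ and $\delta<\vartheta<\pi$, then \eqref{eq:main} fails with every constant, already among the potentials $e^{i\vartheta}U$ with $U\ge0$ bounded and compactly supported.
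\end{theorem}

For $N=2$ and $p=1$, this is the planar CLR inequality
\begin{equation}\label{eq:CLR}
\#\{j:|\arg\lambda_j|\ge\delta\}\le C\int_{\R^2}|V|\,dx .
\end{equation}
Condition \eqref{eq:half} is the exact one among convex cones. A closed convex cone $\Sigma\subset\C$ that does not contain $-1$ can be separated from $-1$ by a line, so it lies in a half-plane of the form \eqref{eq:half}. A cone containing $-1$ admits all real wells. Thus, for $p\ge1$ below the Hermitian range, \eqref{eq:main} holds for all bounded $\Sigma$-valued potentials in $L^p$ if and only if $-1\notin\Sigma$.

For $N\le3$, the endpoint has a sharp form. Put
\[
L_N=\int_{\R^N}\frac{1}{(1+|\xi|^2)^2}\frac{d\xi}{(2\pi)^N},
\qquad\text{so that}\qquad
L_1=\frac14,\quad L_2=\frac1{4\pi},\quad L_3=\frac1{8\pi}.
\]
For $\Im v>0$ and $0<\theta\le\pi$, define
\[
\Phi(v)=|v|\,\frac{\arg v}{\sin\arg v},
\qquad
\omega_N(\theta)=\int_0^\infty\dist\Big(\frac{r}{r+e^{i\theta}},[0,1]\Big)^2\,\frac{dr}{r^{N/2}} .
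\]
On the real axis, set $\Phi(v)=v$ for $v\ge0$ and $\Phi(v)=+\infty$ for $v<0$.

\begin{theorem}\label{th:sharp}
Let $N\le3$, and let $V$ be bounded, with $\Im V\ge0$ and $\Phi(V)\in L^1(\R^N)$. Then
\begin{equation}\label{eq:sharp}
\sum_j|\lambda_j|^{1-N/2}\,\omega_N(\arg\lambda_j)\le L_N\int_{\R^N}\Phi(V)\,dx ,
\end{equation}
and $L_N$ cannot be replaced by a smaller constant. For $N=2$ and $\theta_j=\arg\lambda_j$, this implies
\begin{equation}\label{eq:planar}
\sum_j\big(1-\theta_j\cot\theta_j\big)\le\frac1{2\pi}\int_{\R^2}\Phi(V)\,dx .
\end{equation}
\end{theorem}

The function $1-\theta\cot\theta$ is positive and increasing on $(0,\pi)$, so \eqref{eq:planar} is a CLR bound with explicit constants. For example, the closed left half-plane contains at most $(2\pi)^{-1}\int\Phi(V)$ eigenvalues.

Both sides of \eqref{eq:sharp} diverge as $V$ approaches a real well with bound states. Comparing the two rates gives a statement about Hermitian operators. We write $V_-=\max(-V,0)$.

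\begin{theorem}\label{th:real}
Let $N\le3$, and let $V$ be real, bounded, and compactly supported. Let $\psi_j$ be orthonormal eigenfunctions of $-\Delta+V$ with eigenvalues $\lambda_j<0$. Then, for every measurable $W:\R^N\to(0,\infty)$,
\begin{equation}\label{eq:real}
\sum_j\frac{|\lambda_j|^{2-N/2}}{\int W|\psi_j|^2\,dx}\le L_N\int_{\R^N}\frac{V_-^2}{W}\,dx .
\end{equation}
The constant $L_N$ is the smallest one valid for all such $V$ and $W$.
\end{theorem}

For $W=1$ and $N=2,3$, inequality \eqref{eq:real} reduces to bounds of Hundertmark, Laptev, and Weidl \cite{HLW}; we make no optimality claim for this particular weight. Letting $W$ decrease to $V_-$ in the plane gives the scale-invariant bound
\[
\sum_j\frac{|\lambda_j|}{\int V_-|\psi_j|^2\,dx}\le\frac1{4\pi}\int_{\R^2}V_-\,dx .
\]
So the planar CLR inequality holds for real wells once each state is counted with the ratio of its binding energy to its attractive potential energy.

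\subsection{$\Psi$-dynamics in an arbitrary landscape}

Every normalized eigenfunction of $\F$ is a steady state of \eqref{eq:flow}. We call it \emph{stable} if solutions starting sufficiently close to it in $L^2$ remain, up to a phase factor, in any prescribed neighborhood of it. If $U$ has compact support, an eigenfunction with $\lambda\notin[0,\infty)$ decays at the exponential rate $\Re\sqrt{-\lambda}$. We call the reciprocal of this rate its \emph{localization length}.

\begin{theorem}\label{th:gnw}
Let $U$ be real, bounded, and integrable.
\begin{enumerate}[topsep=0.1\baselineskip,itemsep=0.1\baselineskip,label=(\roman*)]
\item The sustained eigenvalues satisfy $\sum|E_j|^{1-N/2}\le C(N,A,c)\int|U|$. If $N=2$ and $U\ge0$, their number is at most
\begin{equation}\label{eq:capacity}
\frac{\varphi}{\pi\,(1-\varphi\cot\varphi)\sin2\varphi}\int_{\R^2}U\,dx .
\end{equation}
\item If $N\ge2$ and $U$ vanishes outside a ball of radius $R$, every sustained state has localization length at most $C(N,\varphi)R$. The constant is locally bounded in $\varphi\in(0,\pi/2)$.
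\item There is an absolute constant $u_0>0$ such that, if $N=2$, $U\ge0$, and $\int U<u_0\min(1,c)$, then no sustained state exists for any $A\in(0,1]$.
\item If $U\ge0$ has compact support, there is $A_0=A_0(U,c)>0$ such that no sustained state exists for $A<A_0$. On the other hand, for each fixed $A$, a sufficiently large multiple of the indicator of a ball has an eigenvalue with $\Re E>0$.
\item Only sustained states can be stable. Suppose that $E_0$ is an algebraically simple eigenvalue whose real part is positive and exceeds that of every other eigenvalue. Then every solution whose initial value has a nonzero Riesz projection for $E_0$ converges exponentially to a normalized eigenfunction for $E_0$.
\end{enumerate}
\end{theorem}

For a bounded, compactly supported well over a two-dimensional state space, the three regimes of \cite{LL} therefore take the following form.
\begin{enumerate}[topsep=0.1\baselineskip,itemsep=0.1\baselineskip,label=\Roman*.]
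\item \textit{Subliminal processing.}\par
If $\int U<u_0\min(1,c)$, neither reshaping the well nor raising attention produces a stable representation.
\item \textit{Supraliminal unattended processing.}\par
However strong the well is, it has no stable representation when attention is sufficiently low.
\item \textit{Supraliminal attended processing.}\par
When sustained states exist, their number is bounded by \eqref{eq:capacity}, and a simple, dominant, growing state wins the competition. The localization length stays bounded as a state becomes sustained.
\end{enumerate}
The four theorems are proved in the next section.

\section{Analytical Results and Discussion}\label{sec:proofs}

For $r>0$ such that $-r$ is not an eigenvalue of $H$, put
\[
G_r=(r-\Delta)^{-1},\qquad T_r=(H+r)^{-1}-G_r .
\]
Take finitely many eigenvalues $\lambda_1,\dots,\lambda_n$, each with its full multiplicity. The sum of their root subspaces has an orthonormal basis $\phi_1,\dots,\phi_n$ in which $H$ is triangular. Then $\langle\phi_j,(H+r)^{-1}\phi_j\rangle=(\lambda_j+r)^{-1}$. Since $0\le G_r\le1/r$, we obtain, as in \cite{Hansmann},
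\begin{equation}\label{eq:schur}
|\langle\phi_j,T_r\phi_j\rangle|\ge\frac1r\dist\Big(\frac r{r+\lambda_j},[0,1]\Big).
\end{equation}
Both Theorem~\ref{th:range} and Theorem~\ref{th:sharp} start from this inequality. The difficulty at $p=1$ is that a bound by $\int|V|$ at each energy scale cannot be summed over the scales. In each proof, we bound the contribution of a scale by the increment of a bounded monotone quantity.

\subsection{Bound states at a single energy scale}\label{sec:scale}

For a bounded integrable function $Q\ge0$ and $r>0$, define
\begin{equation}\label{eq:cap}
\capa(r)=\min_{h\in H^1(\R^N;\R)}\int\big(|\nabla h|^2+rh^2+Q(1-h)^2\big)\,dx .
\end{equation}
The minimizer is $h_r=(r-\Delta+Q)^{-1}Q\in H^2$, and it solves
\begin{equation}\label{eq:h}
(r-\Delta)h_r=Q(1-h_r).
\end{equation}
Testing this equation with $(h_r)_-$ and $(h_r-1)_+$ shows that $0\le h_r\le1$. The trial function $0$ for $\capa(r)$ and the trial function $h_r$ for $\capa(r/2)$ give
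\begin{equation}\label{eq:capbounds}
r\|h_r\|^2\le\capa(r)\le\int Q\,dx,
\qquad
r\|h_r\|^2\le2\big[\capa(r)-\capa(r/2)\big].
\end{equation}

\begin{lemma}\label{lem:scale}
There are $\varepsilon,C>0$, depending only on $N$ and on positive lower bounds for $\cos\beta$ and $\delta$, with the following property. Let $V$ be as in Theorem~\ref{th:range}, and suppose that $|V|\le Q+\varepsilon r$. Then the number $n(r)$ of eigenvalues with $r\le|\lambda_j|<2r$ and $|\arg\lambda_j|\ge\delta$ satisfies
\[
n(r)\le C\,r^{N/2}\|h_r\|^2 .
\]
\end{lemma}

\begin{proof}
By scaling, we may take $r=1$, and we drop the index $r$. Put $b=1/\cos\beta\ge1$. By \eqref{eq:half},
\[
\Re\big(e^{-i\beta}\langle u,(H+1)u\rangle\big)\ge b^{-1}\|u\|_{H^1}^2,
\qquad \|u\|_{H^1}^2=\|u\|^2+\|\nabla u\|^2 .
\]
Hence $H+1$ is invertible, and
\begin{equation}\label{eq:coercive}
\|(H+1)^{-1}\phi\|_{H^1}\le b\|\phi\|,\qquad \|T\phi\|_{H^1}\le2b\|\phi\| .
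\end{equation}

\emph{Step 1: removing high frequencies.} The eigenvalues in question lie in a compact set disjoint from $[0,\infty)$, so there are finitely many of them. By \eqref{eq:schur}, there is $\eta=\eta(\delta)>0$ with $|\langle\phi_j,T\phi_j\rangle|\ge\eta$ for all $j$. Let $P$ be the Fourier projection onto $|\xi|\le4b/\eta$. By \eqref{eq:coercive}, $\|(1-P)T\|\le\eta/2$, and therefore
\begin{equation}\label{eq:low}
|\langle P\phi_j,T\phi_j\rangle|\ge\eta/2 .
\end{equation}

\emph{Step 2: eliminating the potential.} Fix $\phi=\phi_j$, and put $u=(H+1)^{-1}\phi$ and $v=GP\phi$. All derivatives of $v$ belong to $L^2\cap L^\infty$, and $\|v\|\le1$. We have
\[
\langle P\phi,T\phi\rangle=\langle v,u\rangle_{H^1}-\langle v,\phi\rangle .
\]
Test the equation $(H+1)u=\phi$ with $(1-h)v\in H^1$ and subtract the result. This gives
\begin{equation}\label{eq:corrector}
\langle P\phi,T\phi\rangle=\langle hv,u\rangle_{H^1}-\langle hv,\phi\rangle-\int V(1-h)\,\bar v u\,dx .
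\end{equation}
Set
\[
\varrho=|v|^2+|\nabla v|^2,\qquad X^2=\int\big(h^2+|\nabla h|^2\big)\varrho\,dx .
\]
Then $\|hv\|\le X$ and $\|hv\|_{H^1}\le\sqrt2X$. For the last term of \eqref{eq:corrector}, we use $|V|(1-h)\le Q(1-h)+\varepsilon$ and test \eqref{eq:h} with $|vu|\in H^1$:
\begin{align*}
\int Q(1-h)|vu|\,dx=\big\langle h,|vu|\big\rangle_{H^1}
&\le\int\Big[|u|\big(h|v|+|\nabla h||\nabla v|\big)+|\nabla u||\nabla h||v|\Big]dx\\
&\le X\big(\|u\|+\|\nabla u\|\big)\le\sqrt2\,bX .
\end{align*}
Thus \eqref{eq:low} and \eqref{eq:corrector} yield $\eta/2\le4bX+\varepsilon b$. With $\varepsilon=\eta/(4b)$, we conclude that
\begin{equation}\label{eq:Xlower}
X\ge\frac{\eta}{16b}.
\end{equation}

\emph{Step 3: eliminating $\nabla h$.} Equation \eqref{eq:h} implies
\[
(1-\Delta)(2h-h^2)=2Q(1-h)^2+h^2+2|\nabla h|^2\ge h^2+|\nabla h|^2 .
\]
Multiply by $\varrho$ and integrate by parts twice. This is permitted because $h\in H^2$, $h^2\in W^{2,1}$, and $\varrho\in H^2\cap W^{2,\infty}$. Since $0\le2h-h^2\le2h$, we find
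\begin{equation}\label{eq:Xupper}
X^2\le2\int h\,|(1-\Delta)\varrho|\,dx\le C\int h\,e_j\,dx,
\qquad
e_j=\sum_{|\alpha|\le3}|\partial^\alpha GP\phi_j|^2 .
\end{equation}

\emph{Step 4: using orthonormality.} Each $\partial^\alpha GP$ is a Fourier multiplier with a bounded, compactly supported symbol. It is therefore bounded on $L^2$, so $\int e_j\le C$. It is also convolution with an $L^2$ function, so Bessel's inequality gives $\sum_je_j(x)\le C$ for every $x$. By \eqref{eq:Xlower}, \eqref{eq:Xupper}, and the Cauchy--Schwarz inequality,
\[
\Big(\frac\eta{16b}\Big)^4\le C\Big(\int h\,e_j\,dx\Big)^2\le C\int h^2e_j\,dx .
\]
Summing over $j$ gives $n\le C\|h\|^2$.
\end{proof}

\subsection{Summation over scales and the range of exponents}\label{sec:sum}

\begin{proof}[Proof of Theorem~\ref{th:range}]
Let $r_k=2^k$, $k\in\mathbb Z$. For $p=1$, apply Lemma~\ref{lem:scale} with the same function $Q=|V|$ at every scale. By \eqref{eq:capbounds}, the resulting series telescopes:
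\[
\sum_{|\arg\lambda_j|\ge\delta}|\lambda_j|^{1-N/2}
\le C\sum_kr_k\|h_{r_k}\|^2
\le2C\sum_k\big[\capa(r_k)-\capa(r_{k-1})\big]
\le2C\int|V|\,dx .
\]
For $p>1$, use at the scale $r_k$ the integrable function $Q=|V|\one_{\{|V|>\varepsilon r_k\}}$. The first part of \eqref{eq:capbounds} gives
\[
\sum_{|\arg\lambda_j|\ge\delta}|\lambda_j|^{p-N/2}
\le C\int|V|\sum_{k:\ \varepsilon r_k<|V|}r_k^{p-1}\,dx
\le C'\int|V|^p\,dx .
\]

For the counterexample, we first find an eigenvalue of $V_0=e^{i\vartheta}\one_{B_R}$, where $B_R$ is the ball of radius $R$ about the origin. Put
\[
\nu=N/2-1,\qquad \lambda=e^{i\vartheta}+\zeta^2/R^2,\qquad \kappa=\sqrt{-\lambda},\quad \Re\kappa>0 .
\]
The regular radial solution in $B_R$ is $|x|^{-\nu}J_\nu(\zeta|x|/R)$, and the decaying solution outside is $|x|^{-\nu}K_\nu(\kappa|x|)$. They can be matched if
\[
J_\nu(\zeta)=\frac{\zeta J_{\nu+1}(\zeta)}{\kappa R}\,\frac{K_\nu(\kappa R)}{K_{\nu+1}(\kappa R)} .
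\]
The right side is $O(1/R)$, uniformly on a small disk around the first positive zero of $J_\nu$. By Rouch\'e's theorem, there is a solution $\zeta$ in that disk for large $R$. Hence $-\Delta+V_0$ has an eigenvalue
\begin{equation}\label{eq:flat}
\lambda_0=e^{i\vartheta}+O(R^{-2}).
\end{equation}

Fix $R$ so large that $\arg\lambda_0>\delta$. For $0<s<1$, put
\[
V_n(x)=s^{-1}\one_{\mathbb Z+[0,s]}(nx_1)\,V_0(x).
\]
Then $V_n\to V_0$ weakly-$*$ in $L^\infty$. Since $\one_{B_R}G_1^{1/2}$ is compact, $G_1^{1/2}(V_n-V_0)G_1^{1/2}\to0$ in norm. The resolvents therefore converge in norm, and $-\Delta+V_n$ has eigenvalues tending to $\lambda_0$. Also $\int|V_n|^p\to s^{1-p}|B_R|$. Thus \eqref{eq:main} would imply $|\lambda_0|^{p-N/2}\le Cs^{1-p}|B_R|$ for all $s\in(0,1)$, which is impossible if $p<1$.
\end{proof}

\subsection{A monotonicity formula}\label{sec:mono}

The sharp bound comes from the following estimate, in which $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.

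\begin{lemma}\label{lem:mono}
Under the assumptions of Theorem~\ref{th:sharp},
\begin{equation}\label{eq:square}
\int_0^\infty\|T_r\|_{\HS}^2\,r^{2-N/2}\,dr\le L_N\int_{\R^N}\Phi(V)\,dx .
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1--4, we assume that $V$ vanishes outside a ball $B$ and that $\Im V$ is bounded below on $B$ by a positive constant.

\emph{Step 1: a Hermitian family.} On $B$, define the bounded functions
\[
\vartheta=\arg V,\qquad a=\cot\vartheta,\qquad W=|V|^2/\Im V .
\]
Then $V=W/(a-i)$ and $\Phi(V)=W\vartheta$. For a symbol $m(\xi)$, let $\Op(m)=W^{1/2}m(-i\nabla)W^{1/2}$, acting in $L^2(B)$. Its Hilbert--Schmidt norm is at most $C\|m\|_{L^2}$. If $m\in L^1$, it is an integral of rank-one operators, its trace norm is at most $C\|m\|_{L^1}$, and
\begin{equation}\label{eq:trace}
\Tr\big(q\Op(m)\big)=\int m\,\frac{d\xi}{(2\pi)^N}\int_BqW\,dx
\end{equation}
for every bounded function $q$. The coordinates $x_k$ are bounded operators in $L^2(B)$, and $[x_k,\Op(m)]=i\Op(\partial_km)$ for the symbols used below.

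With $g=(|\xi|^2+r)^{-1}$, introduce the bounded Hermitian operators
\[
M(r)=a+\Op(g),\qquad D(r)=-r^{2-N/2}M'(r)=r^{2-N/2}\Op(g^2)\ge0 .
\]
Since $N\le3$, the operator $D(r)$ is continuously differentiable in trace norm, and $\Tr D(r)=L_N\int W$. Direct differentiation gives
\[
r\,\partial_r^2g+\Big(2-\frac N2\Big)\partial_rg=-\frac14\Delta_\xi g .
\]
As $a$ commutes with the coordinates, this means that
\begin{equation}\label{eq:double}
D'(r)=-\frac14r^{1-N/2}\sum_{k=1}^N[x_k,Z_k],
\qquad Z_k=[x_k,M]=i\Op(\partial_kg).
\end{equation}
Each $Z_k$ is Hilbert--Schmidt, and each $[x_k,Z_k]$ is trace class.

\emph{Step 2: divided differences.} Let $f=\operatorname{arccot}:\R\to(0,\pi)$, and set
\[
\Gamma(s,t)=-\frac{f(s)-f(t)}{s-t},\qquad \Gamma(s,s)=-f'(s).
\]
For $s=\cot\alpha_1$ and $t=\cot\alpha_2$ with $\alpha_1,\alpha_2\in(0,\pi)$,
\begin{equation}\label{eq:Gamma}
\Gamma(s,t)=\frac{\alpha_1-\alpha_2}{\sin(\alpha_1-\alpha_2)}\,\sin\alpha_1\sin\alpha_2\ge\frac1{|s+i|\,|t-i|}.
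\end{equation}
Left and right multiplication by $M(r)$ are commuting bounded Hermitian operators on the space of Hilbert--Schmidt operators. Let $\hat\Gamma\ge0$ be the function $\Gamma$ of this pair. The function $f$ is analytic near $\R$, and the derivative of $(z-M)^{-1}$ is $(z-M)^{-1}M'(z-M)^{-1}$. The same rule holds for the commutator with $x_k$. Cauchy's formula for $f(M)$ therefore yields
\begin{equation}\label{eq:DK}
\frac d{dr}f(M)=-\hat\Gamma M',\qquad [x_k,f(M)]=-\hat\Gamma Z_k .
\end{equation}
Moreover,
\begin{equation}\label{eq:cyclic}
\Tr\big(f(M)[x_k,Z_k]\big)=\Tr\big([x_k,f(M)]^*Z_k\big)=-\langle Z_k,\hat\Gamma Z_k\rangle_{\HS}\le0 .
\end{equation}
To justify the first equality, replace $Z_k$ by $Z_{k,\Lambda}=i\Op\big(\chi(\xi/\Lambda)\partial_kg\big)$, where $\chi$ is a smooth, compactly supported function equal to $1$ near the origin. This operator is trace class, so the equality follows from cyclicity of the trace. As $\Lambda\to\infty$, we have $Z_{k,\Lambda}\to Z_k$ in Hilbert--Schmidt norm. Also $[x_k,Z_{k,\Lambda}]\to[x_k,Z_k]$ in trace norm, because the symbol of the difference has $L^1$ norm $O(\Lambda^{N-4})$.

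\emph{Step 3: monotonicity.} Define
\[
I(r)=\Tr\big(f(M(r))\,D(r)\big)\ge0 .
\]
By \eqref{eq:double}, \eqref{eq:DK}, and \eqref{eq:cyclic},
\begin{equation}\label{eq:Iprime}
I'(r)=r^{2-N/2}\langle M',\hat\Gamma M'\rangle_{\HS}+\frac14r^{1-N/2}\sum_{k=1}^N\langle Z_k,\hat\Gamma Z_k\rangle_{\HS},
\end{equation}
and both terms are nonnegative. As $r\to\infty$, $M(r)\to a$ and hence $f(M(r))\to\vartheta$ in operator norm. The trace norm of $D(r)$ is constant, so \eqref{eq:trace} gives
\begin{equation}\label{eq:Iinfty}
\lim_{r\to\infty}I(r)=L_N\int_BW\vartheta\,dx=L_N\int\Phi(V)\,dx .
\end{equation}

\emph{Step 4: comparison with the resolvent.} Let $Y=W^{1/2}G_r:L^2(\R^N)\to L^2(B)$, so that $YY^*=-M'$. The operator $M-i$ is invertible, and $V=W^{1/2}(a-i)^{-1}W^{1/2}$. The resolvent identity therefore shows that $H+r$ is invertible, with
\[
T_r=-Y^*(M-i)^{-1}Y .
\]
Consequently,
\[
\|T_r\|_{\HS}^2=\big\langle M',(M+i)^{-1}M'(M-i)^{-1}\big\rangle_{\HS}\le\langle M',\hat\Gamma M'\rangle_{\HS}.
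\]
The inequality follows from \eqref{eq:Gamma} and the joint spectral theorem for left and right multiplication by $M$. By \eqref{eq:Iprime}, $r^{2-N/2}\|T_r\|_{\HS}^2\le I'(r)$. Integrating, and using $I\ge0$ and \eqref{eq:Iinfty}, we obtain \eqref{eq:square}.

\emph{Step 5: general potentials.} Since $|V|\le\Phi(V)$, we have $V\in L^1\cap L^\infty\subset L^2$. Considering $\Re v\ge0$ and $\Re v<0$ separately, one checks that $\Phi(v+is)\le2\Phi(v)+\pi s$ for $s>0$. Also $\Phi(v+is)\to\Phi(v)$ as $s\downarrow0$. By dominated convergence, we can choose $s_n>0$ so small that $V_n=(V+is_n)\one_{B_n}$ satisfies
\[
V_n\to V\ \text{in }L^2,\qquad \int\Phi(V_n)\,dx\le\int\Phi(V)\,dx+\frac1n .
\]
For $N\le3$, this implies $\|(V_n-V)G_r\|_{\HS}\to0$. Hence the resolvents at $-r$ converge in norm whenever $-r$ is not an eigenvalue of $H$, which excludes at most countably many $r$. Lower semicontinuity of the Hilbert--Schmidt norm and Fatou's lemma complete the proof.
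\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{th:sharp}]
By \eqref{eq:schur} and orthonormality,
\[
\sum_j\dist\Big(\frac r{r+\lambda_j},[0,1]\Big)^2\le r^2\|T_r\|_{\HS}^2
\]
for almost every $r$. Multiply by $r^{-N/2}$, integrate, and rescale $r$ by $|\lambda_j|$ in the $j$th term. Lemma~\ref{lem:mono} then gives \eqref{eq:sharp}. Since $\omega_N(\pi)=\infty$, every $\arg\lambda_j$ lies in $(0,\pi)$.

For $N=2$, bounding the distance from below by the modulus of the imaginary part gives
\[
\omega_2(\theta)\ge\sin^2\theta\int_0^\infty\frac{r\,dr}{(r^2+2r\cos\theta+1)^2}=\frac{1-\theta\cot\theta}2 .
\]
The integral is evaluated by differentiating $\int_0^\infty(r^2+2r\cos\theta+1)^{-1}dr=\theta/\sin\theta$. This proves \eqref{eq:planar}.
\end{proof}

\subsection{The Hermitian limit and optimality of the constants}

\begin{proof}[Proof of Theorem~\ref{th:real} and of optimality in Theorem~\ref{th:sharp}]
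Substituting $r=1+(\pi-\theta)t$ in the definition of $\omega_N$ and applying Fatou's lemma, we find
\begin{equation}\label{eq:omega}
\liminf_{\theta\uparrow\pi}\,(\pi-\theta)\,\omega_N(\theta)\ge\int_{\R}\frac{dt}{1+t^2}=\pi .
\end{equation}

It suffices to prove \eqref{eq:real} for finitely many eigenvalues, each with a full orthonormal basis of its eigenspace, and with a finite right side. Replacing $W$ by $\min(W,n)$ does not decrease the left side, and the right side converges as $n\to\infty$. So we may assume that $W$ is bounded. Replacing $W$ by $W+s$ and letting $s\downarrow0$, we may also assume that $1/W$ is bounded.

Choose a ball $B$ containing the support of $V$, and put $V_\epsilon=V+i\epsilon W\one_B$. On $B$,
\begin{equation}\label{eq:Philimit}
\epsilon\,\Phi(V_\epsilon)=\frac{V^2+\epsilon^2W^2}{W}\arg V_\epsilon\longrightarrow\pi\frac{V_-^2}W
\qquad(\epsilon\downarrow0),
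\end{equation}
and the convergence is bounded.

Let $\lambda<0$ be an eigenvalue of $-\Delta+V$ with orthogonal eigenprojection $\Pi$. Let $w_1,\dots,w_m$ be the eigenvalues of $\Pi W\one_B\Pi$ on the eigenspace. They are positive, since an eigenfunction vanishing on $B$ would be an eigenfunction of $-\Delta$. By first-order perturbation theory for a semisimple eigenvalue \cite[Secs.~II.2.3 and VII.1.3]{Kato}, the operator $-\Delta+V_\epsilon$ has eigenvalues
\[
\lambda+i\epsilon w_k+o(\epsilon),\qquad k=1,\dots,m .
\]
Their arguments are $\pi-\epsilon w_k/|\lambda|+o(\epsilon)$. Apply \eqref{eq:sharp} to $V_\epsilon$, multiply by $\epsilon/\pi$, and use \eqref{eq:omega} and \eqref{eq:Philimit}. Summing over distinct eigenvalues, we get
\[
\sum_\lambda|\lambda|^{2-N/2}\sum_k\frac1{w_k}\le L_N\int\frac{V_-^2}W\,dx .
\]
For any orthonormal basis $\psi_j$ of the eigenspace, Jensen's inequality gives
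\[
\sum_k\frac1{w_k}=\sum_j\big\langle\psi_j,(\Pi W\one_B\Pi)^{-1}\psi_j\big\rangle\ge\sum_j\frac1{\int W|\psi_j|^2\,dx}.
\]
This proves \eqref{eq:real}.

The argument shows that any constant valid in \eqref{eq:sharp} is valid in \eqref{eq:real}. It therefore remains to prove that a constant $L$ valid in \eqref{eq:real} satisfies $L\ge L_N$. Take $V=-u\one_{B_1}$, and let $u$ decrease to the binding threshold, which is $0$ for $N=1,2$ and $\pi^2/4$ for $N=3$. The lowest eigenvalue $-\kappa^2$ tends to zero. Let $\psi>0$ be its normalized eigenfunction, and put $F=|V|\psi$. Choose $W=u/\psi$ in $B_1$, and let $W$ be a constant tending to zero outside. Then \eqref{eq:real} gives
\[
\kappa^{4-N}\le L\Big(\int F\,dx\Big)^2 .
\]
On the other hand, $\psi=G_{\kappa^2}F$. With $\widehat F(\xi)=\int Fe^{-i\xi\cdot x}dx$, it follows that
\[
\kappa^{4-N}=\int\frac{|\widehat F(\kappa\xi)|^2}{(1+|\xi|^2)^2}\frac{d\xi}{(2\pi)^N}=\big(L_N+o(1)\big)\Big(\int F\,dx\Big)^2 .
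\]
Here we used dominated convergence and the fact that $F\ge0$ is supported in $B_1$. Hence $L\ge L_N$.
\end{proof}

\subsection{Emergence and stability of representations}

\begin{proof}[Proof of Theorem~\ref{th:gnw}]
(i) The potential $V=e^{2i\varphi}U$ satisfies \eqref{eq:half} with $\beta=2\varphi-\pi/2$, whatever the sign of $U$. Zero is not an eigenvalue, because $\|\nabla\psi\|^2+e^{2i\varphi}\int U|\psi|^2=0$ forces $\nabla\psi=0$. By \eqref{eq:ReE}, every sustained eigenvalue thus has $|\arg\lambda|\ge\varphi$. The first claim is Theorem~\ref{th:range} with $p=1$ and $\delta=\varphi$. If $U\ge0$, then $\Phi(V)=2\varphi U/\sin2\varphi$, and \eqref{eq:capacity} follows from \eqref{eq:planar}.

(ii) Let $\mathcal C(s)$ be the infimum of $\|h\|_{H^1}^2$ over the functions equal to $1$ on a ball of radius $s$. For $N\ge2$, points have zero capacity, that is, $\mathcal C(s)\to0$ as $s\to0$. Given a sustained eigenvalue, apply Lemma~\ref{lem:scale} with $r=|\lambda|$ and $Q=|U|$. In \eqref{eq:cap}, use trial functions equal to $1$ on the ball containing the support of $U$. After rescaling,
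\[
1\le Cr^{N/2-1}\capa(r)\le C\,\mathcal C\big(R\sqrt r\big).
\]
Hence $R|\lambda|^{1/2}$ is bounded below by a positive constant, locally uniformly in $\varphi$. The claim follows from $\Re\sqrt{-\lambda}\ge|\lambda|^{1/2}\sin(\varphi/2)$.

(iii) Put $S_\lambda=U^{1/2}(-\Delta-\lambda)^{-1}U^{1/2}$. If $H\psi=\lambda\psi$ with $\lambda\notin[0,\infty)$, then $U^{1/2}\psi$ is an eigenfunction of $S_\lambda$ with eigenvalue $-e^{-2i\varphi}$. The free resolvent has the kernel $(2\pi)^{-1}K_0(\sqrt{-\lambda}\,|x-y|)$. In the right half-plane, $K_0(\zeta)=-\log\zeta+O(1)$ for $|\zeta|\le1$ and $K_0(\zeta)=O(1)$ for $|\zeta|\ge1$. Thus $K_0(\zeta)-K_0(|\zeta|)$ is bounded there, and
\[
\|S_\lambda-S_{-|\lambda|}\|\le C_0\int U\,dx
\]
with an absolute constant $C_0$. Since $S_{-|\lambda|}\ge0$, we obtain $\dist(-e^{-2i\varphi},[0,\infty))\le C_0\int U$. This distance equals $1$ if $A\le c$. If $c<A\le1$, it equals $\sin2\varphi=2Ac/(A^2+c^2)\ge c$. So we may take $u_0=1/C_0$.

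(iv) Suppose that sustained eigenfunctions $\psi_n$ exist along a sequence $A_n\to0$. We have
\[
0\le\Re E_n\,\|\psi_n\|^2=A_n\Big(\int U|\psi_n|^2dx-\|\nabla\psi_n\|^2\Big).
\]
We may therefore normalize them so that $\int U|\psi_n|^2=1$, and then $\|\nabla\psi_n\|\le1$. Moreover,
\[
\lambda_n\|\psi_n\|^2=\|\nabla\psi_n\|^2+e^{2i\varphi_n},\qquad \|\psi_n\|^2\ge1/\sup U .
\]
Along a subsequence, $\lambda_n\to\lambda\ge0$. By the Poincar\'e inequality and the normalization, $\psi_n$ is bounded in $H^1_{\mathrm{loc}}$. We may thus assume that $\psi_n\to\psi$ in $L^2_{\mathrm{loc}}$ and $\nabla\psi_n\to\nabla\psi$ weakly in $L^2$. The limit satisfies
\[
-\Delta\psi+U\psi=\lambda\psi,\qquad\int U|\psi|^2dx=1 .
\]
If $\lambda>0$, then $\|\psi_n\|$ is bounded and $\psi\in L^2$. This is impossible, because a bounded, compactly supported real potential has no positive eigenvalues \cite[Sec.~XIII.13]{RS}. If $\lambda=0$, test the limiting equation with $\psi_n$ and let $n\to\infty$. This gives $\|\nabla\psi\|^2+1=0$, again a contradiction.

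The second claim follows by rescaling \eqref{eq:flat} with $\vartheta=2\varphi$ and using \eqref{eq:ReE}.

(v) The operator $\F$ generates an analytic semigroup. Its spectrum contains $0$, so $s=\sup\Re\sigma(\F)\ge0$. With $w(t)=e^{t\F}\Psi(0)$, which never vanishes by analyticity, the solution of \eqref{eq:flow} is
\begin{equation}\label{eq:solution}
\Psi(t)=w(t)\exp\Big(-\int_0^t\frac{\langle w,\F w\rangle}{\|w\|^2}\,dt'\Big).
\end{equation}
Let $\psi$ be a stable eigenfunction with eigenvalue $E$, and let $\eta>0$. For all initial data close enough to $\psi$, the vector $w(t)/\|w(t)\|$ stays within $\eta$ of a unimodular multiple of $\psi$. Hence
\[
\|w(n+1)\|\le q\,\|w(n)\|,\qquad q=e^{\Re E}+\eta\|e^{\F}\| .
\]
By homogeneity and density, $\|e^{n\F}w\|\le q^n\|w\|$ on an open subset of $L^2$. By linearity, $\|e^{n\F}\|\le Cq^n$, and so $e^s\le q$. Letting $\eta\to0$ gives $\Re E\ge s\ge0$.

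Finally, let $E_0$ be as in the statement, with Riesz projection $\Pi_0$. The spectrum in $\Re E\ge\frac12\Re E_0$ is bounded and separated from the essential spectrum, so it is finite. Hence the rest of the spectrum has real part at most $\Re E_0-\eta_0$ for some $\eta_0>0$. The growth bound of an analytic semigroup equals its spectral bound. Therefore $e^{-tE_0}w(t)\to\Pi_0\Psi(0)\ne0$ exponentially in the graph norm of $\F$. The integrand in \eqref{eq:solution} then tends exponentially to $E_0$, and $\Psi(t)$ converges exponentially to a multiple of $\Pi_0\Psi(0)$ of norm one.
\end{proof}

\section{Conclusion}

The finite width at threshold observed in \cite{LL} for one solvable well points to a general property of non-Hermitian Schr\"odinger operators. For bounded potentials with values in a closed convex cone that excludes the attractive real direction, the Lieb--Thirring inequality outside a sector holds down to the $L^1$ norm in every dimension, and in general no further. In particular, the CLR bound holds in the plane for this class. For $\Im V\ge0$ and $N\le3$, a monotonicity formula gives an endpoint inequality with the optimal constant, and its Hermitian limit is a sharp weighted inequality for real potentials.

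For the GNW model over a two-dimensional state space, these results bound the capacity of the workspace at fixed attention by the total strength of the landscape. For compactly supported wells, they also give a subliminal threshold that is independent of shape, a positive attention requirement, and a bound on the localization length that is independent of depth.

Two questions remain open here. Theorem~\ref{th:sharp} is optimal for the stated angular weights, but we have not determined the best growth of the constant in \eqref{eq:CLR} as $\delta\to0$. We have also not shown that, for a general well, the attention degrees admitting a sustained state form an interval, which is what a single critical attention degree would require.

\end{document}
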